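\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Lying Oracle Game with a Biased Coin\\ and Any Number of Lies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a game in which a Bettor wagers at even money on $n$ tosses of a coin that lands heads with probability $p\in(1/2,1)$. She is advised by an Oracle who learns each outcome just before the toss and may lie $k$ times. We derive her expected fortune under optimal play for all $n$ and $k$, and we find its asymptotics for fixed $p$, however $k$ varies with $n$. The least number of lies that makes the advice worthless is $\lceil \tau n+\frac{3}{2s}\log n+c_0+o(1)\rceil$, where $\tau,s,c_0$ depend only on $p$. Near this threshold the worth of the advice is described by a travelling wave of Fisher--KPP type. An Oracle who knows all $n$ outcomes in advance does better: with $\frac{1}{2s}$ in place of $\frac{3}{2s}$, he can already limit the worth of his advice to a bounded factor. We also find the growth rate of the fortune in the infinite-duration game with a limit on the lies in each block of tosses.
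\end{abstract}

\section{Introduction}

In this paper we determine how much a Bettor can gain from a lying adviser when she already knows that the coin is biased, and how many lies the adviser needs in order to tell her nothing of use.

The \emph{Lying Oracle Game} goes back to a puzzle of Shasha \cite{Shasha} and was analyzed by Koether and Osoinach \cite{KO}. For a fair coin, $n$ tosses and at most $k$ lies, its value is $2^n/S(n,k)$, where
\[
S(n,k)=\sum_{j=0}^{k}\binom nj .
\]
Ravikumar \cite{Ravikumar} showed that this is the reciprocal of the value of the continuous search game of Rivest et al.\ \cite{Rivest}. Pendergrass \cite{Pendergrass} extended the fair game to directed graphs and to infinite duration. In all of these games the reciprocal values propagate linearly. Linearity fails for a biased coin. That case was taken up by Koether, Pendergrass and Osoinach \cite{KPO}, who found optimal strategies and gave the value explicitly when at most one lie is allowed. We treat every number of lies.

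Fix the probability $p\in(1/2,1)$ of heads, and define $\tau\in(0,1/2)$ and $s>0$ by
\begin{equation}\label{eq:tau}
\tau^{\tau}(1-\tau)^{1-\tau}=p,\qquad s=\log\frac{1-\tau}{\tau}.
\end{equation}
The Bettor has two simple plans. Ignoring the Oracle earns $(2p)^n$, and ignoring the bias earns $2^n/S(n,k)$. These cross at $k=\tau n+\frac1{2s}\log n+O(1)$, and one might expect the advice to become worthless there. It does not. Against an Oracle who learns the tosses one at a time, the true threshold is
\[
\kappa_n=\Big\lceil \tau n+\frac{3}{2s}\log n+c_0+o(1)\Big\rceil .
\]
The constant $c_0$ is expressed by an integral and a convergent series; we have no closed form for it. For $k\le\kappa_n$, the bias multiplies the fair-coin fortune by a factor of order $n/(\kappa_n-k+1)$. Theorem \ref{thm:exact} gives the exact value, and Theorems \ref{thm:below} and \ref{thm:front} together give it to within a factor $1+o(1)$ for every $k$. Theorem \ref{thm:clair} shows that the extra $\frac1s\log n$ lies are the price the Oracle pays for not knowing later tosses: if he knows them all, the better of the two simple plans is optimal up to a constant factor.

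The coefficient $3/2$ is the one found by Bramson \cite{Bramson} for the Fisher--KPP equation, and later for branching random walks \cite{ABR,Aidekon}. We will see that the reciprocal values of the game solve a lattice free boundary problem of that type. Our analysis borrows three ideas. Comparison of steepness with a travelling wave goes back to Kolmogorov, Petrovsky and Piskunov \cite{KPP}. Identity \eqref{eq:BD} is the analogue of a relation introduced by Brunet and Derrida \cite{BD} and developed with Berestycki \cite{BBD}; rigorous front asymptotics for the continuous free boundary problem are in \cite{BPT}. Matching at distance $\sqrt n$ from the front follows the plan of \cite{NRR}. We do not use the theorems of these papers. The front of the game is located directly, by a Tauberian argument and log-concavity.

\subsection{Description of the Game}

The coin is tossed $n$ times independently, and lands tails with probability $q=1-p$. The Bettor starts with one dollar. In each round she announces a wager, which is a fraction of her fortune. The Oracle learns the outcome of this toss, but of no later one, and announces heads or tails. The Bettor then calls heads or tails, the coin is shown, and she wins or loses her wager. The Oracle may make at most $k$ false announcements in all. Both players may randomize. The Bettor maximizes her expected final fortune and the Oracle minimizes it. We write $v_n(k)$ for the value. Without advice her best expected fortune is $(2p)^n$, so we call the advice \emph{worthless} if $v_n(k)=(2p)^n$.

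Throughout, $p\in(1/2,1)$ is fixed and logarithms are natural. We put
\[
\xi=e^{-s}=\frac{\tau}{1-\tau},\qquad \sigma^2=\tau(1-\tau),
\]
so that \eqref{eq:tau} reads $p(1+\xi)=\xi^\tau$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$. Log-concave sequences are nonnegative and have no internal zeros. The Oracle is ``he'' and the Bettor is ``she''.

\section{The Game on a Single Toss}

Suppose that there is one toss, after which the fortune is multiplied by $A$ if the Oracle told the truth and by $B$ if he lied. The choice $B=\infty$ means that he may not lie, and formulas are then read as limits. Optimal play with a biased coin was first worked out in \cite{KPO}; we prove the form that we need.

\begin{theorem}[Optimal play on a single toss]\label{thm:one}
Let $0<A\le B\le\infty$. The value is $\max\{2pA,\,2AB/(A+B)\}$. If $pA\ge qB$, it is optimal for the Bettor to stake everything on heads and for the Oracle always to announce heads. If $pA\le qB$, it is optimal for the Bettor to wager $(B-A)/(B+A)$ and follow the announcement, and for the Oracle to lie on heads and on tails with respective probabilities
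\begin{equation}\label{eq:lieprobs}
\ell_H=\frac{A(qB-pA)}{p(B^2-A^2)},\qquad \ell_T=\frac{A(pB-qA)}{q(B^2-A^2)} .
\end{equation}
\end{theorem}

\begin{proof}
The Bettor's first strategy earns at least $2pA$, and her second earns $2AB/(A+B)$ whatever happens. The first amount is at least the second exactly when $pA\ge qB$.

Let the Oracle ignore the wager and lie with probabilities $\ell_H,\ell_T$. Once the Bettor has called, her fortune is $1+b$ on heads and $1-b$ on tails, for some $b\in[-1,1]$. Summing over the two announcements, her payoff is at most
\[
2\max\{p(1-\ell_H)A,\ q\ell_TB\}+2\max\{p\ell_HB,\ q(1-\ell_T)A\}.
\]
If $pA\ge qB$, the choice $\ell_H=0$, $\ell_T=1$ makes this $2pA$. If $pA\le qB$, then \eqref{eq:lieprobs} gives
\[
1-\ell_H=\frac{B(pB-qA)}{p(B^2-A^2)}\ge0,\qquad 1-\ell_T=\frac{B(qB-pA)}{q(B^2-A^2)}\ge0 .
\]
So $\ell_H$ and $\ell_T$ are probabilities. The two entries of each maximum are equal, and the total is $2AB/(A+B)$.
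\end{proof}

\section{The Game with $k$ Lies}

As in \cite{Pendergrass}, it is convenient to work with reciprocal values. Put
\[
u_n(k)=\frac{(2p)^n}{v_n(k)}\quad(k\ge0),\qquad u_n(k)=0\quad(k<0).
\]
Thus $1/u_n(k)$ is the factor that the advice is worth. For a sequence $f$ on the integers, let
\[
(\Psi f)(k)=\min\{1,\ p f(k)+p f(k-1)\}.
\]

\begin{lemma}[Propagation of values]\label{lem:prop}
For $n\ge1$ we have $u_n=\Psi u_{n-1}$. The numbers $u_n(k)$ are nonincreasing in $n$, and nondecreasing and log-concave in $k$. They are positive for $k\ge0$ and equal to $1$ for $k\ge n$.
\end{lemma}

\begin{proof}
Let $\tilde u_n=\Psi^nu_0$, where $u_0$ is the indicator of $k\ge0$. The operator $\Psi$ preserves order and $\Psi u_0\le u_0$, so $\tilde u_n\le \tilde u_{n-1}\le1$. Convolution with $(p,p)$ and truncation at $1$ both preserve monotonicity and log-concavity. Positivity is clear, and $\tilde u_n(k)=1$ for $k\ge n$ because $2p>1$.

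Suppose $u_{n-1}=\tilde u_{n-1}$. The final fortune is linear in the current fortune, so we may apply Theorem \ref{thm:one} with $A=v_{n-1}(k)$ and $B=v_{n-1}(k-1)\ge A$. This gives
\[
u_n(k)=\min\{u_{n-1}(k),\ pu_{n-1}(k)+pu_{n-1}(k-1)\}.
\]
Since $\tilde u_n\le\tilde u_{n-1}\le 1$, the right side equals $\tilde u_n(k)$.
\end{proof}

\begin{theorem}[Optimal play with $k$ lies]\label{thm:exact}
Set $n_0=0$, $b_0=1$ and $f_0\equiv1$. For $k\ge1$, let $n_k$ be the least integer $n\ge n_{k-1}$ with $f_{k-1}(n)<qp^{-n-1}$, and let
\[
f_k(n)=\sum_{j=0}^k b_j\binom{n}{k-j},
\]
where $b_k$ is chosen so that $f_k(n_k)=p^{-n_k}$. The advice is worthless if and only if $n\le n_k$, and
\[
v_n(k)=\begin{cases}(2p)^n&\text{if } n\le n_k,\\ 2^n/f_k(n)&\text{if } n\ge n_k.\end{cases}
\]
With $n\ge1$ tosses and $k$ lies remaining, the players use Theorem \ref{thm:one} with $A=v_{n-1}(k)$ and $B=v_{n-1}(k-1)$, where $v_{n-1}(-1)=\infty$. Its first case applies if $n\le n_k$, and its second otherwise.
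\end{theorem}

\begin{proof}
We show by induction on $k$ that $n_k$ is the last $n$ with $u_n(k)=1$, and that $u_n(k)=p^nf_k(n)$ for $n\ge n_k$. For $k=0$ this holds because $u_n(0)=p^n$.

Let $k\ge1$. Then $u_n(k)=1$ for $n\le n_{k-1}$. If $u_n(k)=1$, then $u_{n+1}(k)<1$ exactly when $u_n(k-1)<q/p$. For $n\ge n_{k-1}$ this condition reads $f_{k-1}(n)<qp^{-n-1}$, and it is eventually met because $f_{k-1}$ is a polynomial. This identifies $n_k$. For $n>n_k$ we have $u_n(k)<1$, so
\[
p^{-n}u_n(k)=p^{-(n-1)}u_{n-1}(k)+f_{k-1}(n-1).
\]
By Pascal's rule $f_k$ satisfies the same recurrence, and the two sequences agree at $n_k$.

Finally, $pA\ge qB$ means $pu_{n-1}(k)+pu_{n-1}(k-1)\ge u_{n-1}(k)$. This holds if $u_n(k)=1$, and the reverse inequality holds if $u_n(k)<1$.
\end{proof}

\begin{example}
For $p=2/3$ we find $n_1=2$, $n_2=7$, $n_3=12$, and
\[
f_1(n)=n+\tfrac14,\qquad f_2(n)=\binom n2+\frac n4-\frac{725}{128}.
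\]
Two lies make the advice worthless over seven tosses, but not over eight. Here $\tau\approx0.1403$ and $s\approx1.813$. \hfill$\blacksquare$
\end{example}

\section{Travelling Waves and the Threshold}

The \emph{threshold} is
\[
\kappa_n=\min\{k: u_n(k)=1\},
\]
the least number of lies that makes the advice worthless. It is nondecreasing, with $\kappa_0=0$ and $\kappa_n\ge1$ for $n\ge1$. In this section we locate it to within $O(1)$.

Let $Z$ be the random walk on the real line whose steps are $\tau$ with probability $1-\tau$, and $\tau-1$ with probability $\tau$. The steps have mean $0$ and variance $\sigma^2$. Since $pe^{s\tau}=1-\tau$ and $pe^{s(\tau-1)}=\tau$, any function $f(z)=e^{sz}g(z)$ satisfies
\begin{equation}\label{eq:tilt}
pf(z+\tau)+pf(z+\tau-1)=e^{sz}E_z[g(Z_1)],
\end{equation}
where the subscript gives the starting point. Let $T$ be the first time $t\ge0$ with $Z_t\ge0$, which is almost surely finite. Define
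\[
\varphi(z)=E_z[Z_T]-z,\qquad W(z)=\gamma\int_{-\infty}^ze^{sy}\varphi(y)\,dy,
\]
where $\gamma$ is chosen so that $W(0)=1$.

\begin{lemma}[The wave]\label{lem:wave}
The function $W$ is strictly increasing on $(-\infty,0]$ and equals $1$ on $[0,\infty)$, and $\log W$ is Lipschitz. We have $W(z)\asymp(1+|z|)e^{sz}$ for $z\le0$, and
\begin{equation}\label{eq:tail}
W(z)\sim\frac\gamma s\,|z|\,e^{sz}\qquad(z\to-\infty).
\end{equation}
For every real $a$, the sequences $W^a_n(k)=W(k-\tau n-a)$ satisfy $W^a_n=\Psi W^a_{n-1}$.
\end{lemma}

\begin{proof}
We have $\varphi(z)=0$ for $z\ge0$, and $|z|\le\varphi(z)\le|z|+\tau$ for $z<0$. All assertions but the last follow by integration. Conditioning on the first step gives $\varphi(y)=E_y[\varphi(Z_1)]$ for $y<0$. Apply \eqref{eq:tilt} and integrate, to obtain
\begin{equation}\label{eq:linear}
W(z)=pW(z+\tau)+pW(z+\tau-1)\qquad(z\le0).
\end{equation}
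The right side is nondecreasing on the whole line, so it is at least $1$ for $z\ge0$. This proves the last assertion.
\end{proof}

\begin{lemma}[Steepness]\label{lem:steep}
For every $n$ and $a$ there is an integer $j$ such that $u_n(k)\le W_n^a(k)$ for $k<j$, and $u_n(k)\ge W^a_n(k)$ for $k\ge j$. The numbers
\[
a_n=\max\{a: u_n(k)\le W_n^a(k)\text{ for all }k\}
\]
are nondecreasing, with $a_0=0$ and $a_n\le\kappa_n-\tau n\le a_n+1$.
\end{lemma}

\begin{proof}
For $n=0$ take $j=0$. If $d(k)\le0$ for $k<j$ and $d(k)\ge0$ for $k\ge j$, then $d(k)+d(k-1)$ has the same property with $j$ or with $j+1$. Truncation at $1$ preserves weak inequalities, so the first assertion follows by induction.

Clearly $a_0=0$, and $a_n\ge a_{n-1}$ because $\Psi$ preserves order. The inequality $u_n\le W_n^a$ forces $W_n^a(\kappa_n)=1$, so $a_n\le\kappa_n-\tau n$. Now take $a=\kappa_n-1-\tau n$. Then $W^a_n(k)=1$ for $k\ge\kappa_n-1$, while $u_n(\kappa_n-1)<1$. By the first assertion, $u_n\le W_n^a$ everywhere. Hence $a_n\ge a$.
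\end{proof}

Next we keep account of what the truncation removes. For $n\ge1$, the excess $pu_{n-1}(k)+pu_{n-1}(k-1)-u_n(k)$ is $0$ for $k<\kappa_n$ and $2p-1$ for $k>\kappa_n$. At $k=\kappa_n$ it equals $\rho_n=pu_{n-1}(\kappa_n-1)-q$, which lies in $[0,2p-1]$. For $0\le x<1$ put
\[
U_n(x)=(1-x)\sum_ku_n(k)x^k,\qquad R_n(x)=\rho_nx^{\kappa_n}+(2p-1-\rho_n)x^{\kappa_n+1}.
\]
Then $U_0=1$ and $U_n=p(1+x)U_{n-1}-R_n$. Therefore
\begin{equation}\label{eq:chi}
U_n(x)=\big(p(1+x)\big)^n\chi_n(x),\qquad \chi_n(x)=1-\sum_{m=1}^n\frac{R_m(x)}{(p(1+x))^m}.
\end{equation}
The $\chi_n(x)$ are nonnegative and decrease to a limit $\chi(x)$.

Define a measure on pairs $(M,D)$ by giving $(m,\ l-\tau m)$ the mass $\xi^{l-\tau m}$ times the coefficient of $x^l$ in $R_m$. Its total mass is $1-\chi(\xi)\le1$. We use probabilistic notation for it, which the next lemma justifies. Lemma \ref{lem:steep} gives
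\begin{equation}\label{eq:MD}
0\le a_M\le D\le a_M+2,\qquad \Prob(M=m)\asymp e^{-sa_m}.
\end{equation}
Let $\Lambda(\eps)=\log(1-\tau+\tau e^\eps)-\tau\eps$. This is positive for $\eps\ne0$, and $\Lambda(\eps)\sim\sigma^2\eps^2/2$ as $\eps\to0$. For $x=\xi e^\eps$ we have $p(1+x)=x^\tau e^{\Lambda(\eps)}$, and hence
\begin{equation}\label{eq:chiE}
\chi_n(\xi e^\eps)=1-E\big[e^{\eps D-M\Lambda(\eps)};\,M\le n\big].
\end{equation}

\begin{lemma}[The logarithmic shift]\label{lem:tauber}
The measure above is a probability measure, and $K=E[D]$ is positive and finite. With $\beta=K/(\sigma\sqrt{2\pi})$,
\[
\Prob(M>n)\sim\frac{2\beta}{\sqrt n},\qquad a_n=\frac3{2s}\log n+O(1).
\]
The function $\chi$ vanishes on $[\xi,1)$ and is continuous and positive on $[0,\xi)$. Moreover $\chi(0)=1$, and $\chi(\xi e^{-\eps})\sim2K\eps$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
Let $0<\eps<s$ and $x=\xi e^\eps$. Since $u_n\le W_n^0$, Lemma \ref{lem:wave} shows that $x^{-\tau n}U_n(x)$ is bounded in $n$. Thus $\chi_n(x)=O(e^{-n\Lambda(\eps)})$ for this $x$, so $\chi(x)=0$. That is,
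\begin{equation}\label{eq:BD}
E\big[e^{\eps D-M\Lambda(\eps)}\big]=1\qquad(0<\eps<s).
\end{equation}
With $\nu=\Lambda(\eps)$ we rewrite this as
\begin{equation}\label{eq:BD2}
1-E[e^{-\nu M}]=E\big[(e^{\eps D}-1)e^{-\nu M}\big].
\end{equation}

The total mass is at most $1$ and $a_n$ is nondecreasing, so \eqref{eq:MD} gives $e^{-sa_n}\le C/n$. For $\eps\le s/20$ we have
\begin{equation}\label{eq:dom}
0\le e^{\eps D}-1\le\eps De^{\eps D}\le C\eps\, e^{sa_M/10}.
\end{equation}
The right side of \eqref{eq:BD2} is therefore at most
\[
C\eps\sum_me^{-0.9sa_m}e^{-\nu m}\le C\eps\sum_m m^{-0.9}e^{-\nu m}\le C\nu^{0.4}.
\]
Letting $\nu\to0$ shows that the total mass is $1$. Taking $\nu=1/n$ shows that $\Prob(M>n)\le Cn^{-0.4}$. By \eqref{eq:MD} and monotonicity,
\begin{equation}\label{eq:mono}
c\,ne^{-sa_{2n}}\le\Prob(n<M\le2n)\le Cne^{-sa_n}.
\end{equation}
Hence $e^{-sa_n}\le Cn^{-1.4}$, and $\sum_me^{-0.9sa_m}$ converges.

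It follows that $K$ is finite, and it is positive because $a_m\to\infty$. By \eqref{eq:dom} and dominated convergence, the right side of \eqref{eq:BD2} is asymptotic to $K\eps$. Thus
\begin{equation}\label{eq:laplace}
1-E[e^{-\nu M}]\sim\frac{K\sqrt{2\nu}}{\sigma}\qquad(\nu\downarrow0).
\end{equation}
Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT} says that, for a nonnegative random variable $M$, the relation $1-E[e^{-\nu M}]\sim b\sqrt\nu$ implies $\Prob(M>n)\sim b/\sqrt{\pi n}$. This gives the tail of $M$. The middle term of \eqref{eq:mono} is then of order $n^{-1/2}$, so $e^{-sa_n}\asymp n^{-3/2}$.

For $0\le x<\xi$, the $m$th term of the sum in \eqref{eq:chi} is less than $\Prob(M=m)$, by \eqref{eq:chiE} and $D\ge0$. So $\chi$ is continuous and positive there. Also $\chi(0)=1$, since $\kappa_m\ge1$. Finally,
\[
\chi(\xi e^{-\eps})=E\big[1-e^{-M\Lambda(-\eps)}\big]+E\big[(1-e^{-\eps D})e^{-M\Lambda(-\eps)}\big].
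\]
Each term is asymptotic to $K\eps$, the first by \eqref{eq:laplace} and the second by dominated convergence.
\end{proof}

\section{The Game Below the Threshold}

Equation \eqref{eq:chi} gives the generating function of the reciprocal values. Log-concavity lets us recover individual values from it.

\begin{lemma}[Local limits]\label{lem:local}
Let $F_n$ be log-concave sequences, let $y_n$ be real numbers, and let $h_n\to\infty$. Let $g\ge0$ be continuous, and suppose that for all $\theta$ in an open interval
\[
\frac1{h_n}\sum_jF_n(j)e^{\theta(j-y_n)/h_n}\longrightarrow\int g(z)e^{\theta z}\,dz<\infty .
\]
If $(k_n-y_n)/h_n\to z$ and $g(z)>0$, then $F_n(k_n)\to g(z)$.
\end{lemma}

\begin{proof}
Call $(j-y_n)/h_n$ the position of $j$. Tilt by an admissible $\theta$, normalize, and apply the continuity theorem for moment generating functions \cite{Curtiss}. It shows that the average of $F_n$ over the positions in a bounded interval tends to the average of $g$ over that interval.

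Fix a small $\delta>0$, and let $\eta$ exceed the oscillation of $\log g$ on $[z-4\delta,z+4\delta]$. For large $n$, each of the intervals
\[
[z-2\delta,z-\delta],\qquad [z+\delta,z+2\delta],\qquad [z+3\delta,z+4\delta]
\]
contains a position where $\log F_n\ge\log g(z)-\eta$, and one where $\log F_n\le\log g(z)+\eta$. Use the lower bounds in the first two intervals. Concavity then gives $\log F_n(k_n)\ge\log g(z)-\eta$. Use the upper bound in the second interval and the lower bound in the third. Concavity then gives $\log F_n(k_n)\le\log g(z)+6\eta$ for large $n$. We may take $\eta\to0$ as $\delta\to0$.
\end{proof}

\begin{theorem}[The value below the threshold]\label{thm:below}
Let $n\to\infty$, and let $k=k(n)\ge0$ satisfy $\liminf(\tau n-k)/\sqrt n>0$. Then
\[
v_n(k)\sim\frac{2^n}{S(n,k)\,\chi\big(k/(n-k)\big)} .
\]
If moreover $(\tau n-k)/\sqrt n\to y\in(0,\infty)$, then
\begin{equation}\label{eq:outer}
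u_n(k)\sim\frac{g_0}{n}\,y\,e^{-y^2/2\sigma^2}e^{s(k-\tau n)},\qquad g_0=\frac{2\beta}{(1-\xi)\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
We must show that $u_n(k)\sim p^nS(n,k)\chi(k/(n-k))$. By passing to subsequences, it suffices to treat three cases.

\emph{Case 1: $k$ is constant.} By Theorem \ref{thm:exact}, $p^{-n}u_n(k)\sim\binom nk\sim S(n,k)$. Also $\chi(k/(n-k))\to1$.

\emph{Case 2: $k\to\infty$ and $(\tau n-k)/\sqrt n\to\infty$.} Write $x=k/(n-k)=\xi e^{-\eps}$, so that $\eps\sqrt n\to\infty$. We may assume that $x$ converges in $[0,\xi]$. Let $h_n^2=k(n-k)/n$, which tends to infinity. Fix a real $\theta$ and put $x'=xe^{\theta/h_n}$.

We claim that $\chi_n(x')\sim\chi(x)$. If $\lim x<\xi$, continuity and positivity give $\chi(x')\sim\chi(x)$. If $\lim x=\xi$, then $\theta/h_n=o(\eps)$, and both are asymptotic to $2K\eps$. In either event $x'<\xi$ for large $n$, and $\sqrt n\,\chi(x)\to\infty$. By \eqref{eq:chiE},
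\[
0\le\chi_n(x')-\chi(x')\le\Prob(M>n)=O(n^{-1/2}),
\]
and the claim follows.

Now \eqref{eq:chi} gives
\[
\frac{\sum_ju_n(j)x^je^{\theta(j-k)/h_n}}{\sum_ju_n(j)x^j}\sim\Big(\frac{1+x'}{1+x}\Big)^ne^{-\theta k/h_n}\longrightarrow e^{\theta^2/2}.
\]
The limit holds because the middle expression is the moment generating function of a standardized binomial variable whose variance $h_n^2$ tends to infinity. Lemma \ref{lem:local} yields
\[
u_n(k)x^k\sim\frac{p^n(1+x)^n\chi(x)}{(1-x)h_n\sqrt{2\pi}} .
\]
The sequence $S(n,\cdot)$ is log-concave with generating function $(1+x)^n/(1-x)$. The same argument gives the same formula for $S(n,k)x^k$, without the factor $p^n\chi(x)$. This settles the case.

\emph{Case 3: $(\tau n-k)/\sqrt n\to y\in(0,\infty)$.} Let $F_n(j)=nu_n(j)\xi^{j-\tau n}$. Fix $\theta>0$, and put $\eps=\theta/\sqrt n$ and $x=\xi e^\eps$. By \eqref{eq:chi}, \eqref{eq:chiE} and \eqref{eq:BD},
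\[
\frac1{\sqrt n}\sum_jF_n(j)e^{\eps(j-\tau n)}=\frac{\sqrt n\,e^{n\Lambda(\eps)}}{1-x}\,E\big[e^{\eps D-M\Lambda(\eps)};\,M>n\big].
\]
By Lemma \ref{lem:tauber}, the law of $M/n$ given $M>n$ converges to the density $\frac12t^{-3/2}$ on $(1,\infty)$. Also $D=O(\log M)$, so on $\{M>n\}$ the integrand differs from $e^{-\sigma^2\theta^2M/2n}$ by $o(1)$, uniformly. The expression above therefore tends to
\[
\frac{\beta}{1-\xi}\int_1^\infty t^{-3/2}e^{-\sigma^2\theta^2(t-1)/2}\,dt
=g_0\int_0^\infty z\,e^{-z^2/2\sigma^2}e^{-\theta z}\,dz .
\]
To check this equality, put $b=\sigma\theta$ and integrate by parts. Both sides equal
\[
\frac{2\beta}{1-\xi}\Big(1-be^{b^2/2}\int_b^\infty e^{-t^2/2}\,dt\Big).
\]
Lemma \ref{lem:local}, with $y_n=\tau n$ and $h_n=\sqrt n$, now gives \eqref{eq:outer}.

On the other hand $S(n,k)\sim\binom nk/(1-\xi)$, and $p^n\xi^{k-\tau n}=\tau^k(1-\tau)^{n-k}$. The de Moivre--Laplace theorem gives
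\begin{equation}\label{eq:ball}
p^nS(n,k)\sim\frac{e^{-y^2/2\sigma^2}}{(1-\xi)\sigma\sqrt{2\pi n}}\,e^{s(k-\tau n)} .
\end{equation}
By Lemma \ref{lem:tauber}, $\chi(k/(n-k))\sim2Ky/(\sigma^2\sqrt n)$. The product of these two expressions is the right side of \eqref{eq:outer}.
\end{proof}

We note that \eqref{eq:ball} is also valid when the limit $y$ is zero.

\section{The Game at the Threshold}

Define
\[
c_0=\frac1s\log\frac{\gamma}{sg_0},\qquad \alpha_n=\frac3{2s}\log n+c_0,\qquad \mu_n=\tau n+\alpha_n .
\]
The constant is chosen so that \eqref{eq:tail} and \eqref{eq:outer} give
\begin{equation}\label{eq:match}
\frac{u_n(k)}{W(k-\mu_n)}\longrightarrow e^{-y^2/2\sigma^2}\qquad\text{for }k=\lfloor\tau n-y\sqrt n\rfloor,\quad y>0 .
\end{equation}
It remains to carry this agreement up to the threshold itself.

\begin{theorem}[The threshold and the wave]\label{thm:front}
For every $\delta>0$ and all sufficiently large $n$,
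\[
\lceil\mu_n-\delta\rceil\le\kappa_n\le\lceil\mu_n+\delta\rceil .
\]
If $n\to\infty$ and $k=k(n)\ge\tau n-o(\sqrt n)$, then
\[
v_n(k)\sim\frac{(2p)^n}{W(k-\mu_n)} .
\]
\end{theorem}

\begin{proof}
Fix $\delta>0$. We first bound $u_n$ from below. Choose $y>0$ with $y^2/2\sigma^2<s\delta$. By \eqref{eq:tail} and \eqref{eq:match}, for large $n$ we have $u_n(k)>W(k-\mu_n-\delta)$ at $k=\lfloor\tau n-y\sqrt n\rfloor$. Lemma \ref{lem:steep} then gives
\begin{equation}\label{eq:lower}
u_n(k)\ge W(k-\mu_n-\delta)\qquad\text{for all }k\ge\tau n-y\sqrt n .
\end{equation}
In particular $\kappa_n\le\lceil\mu_n+\delta\rceil$.

For the upper bound, put $a=\alpha_n-\delta$. Fix $\eta\in(0,1/2)$ so small that $\alpha_t\ge a$ for all $t\ge t_0=\lceil(1-\eta)n\rceil$. Now let $y>0$ be arbitrary, and put $L=2y\sqrt n$. The limit in \eqref{eq:match} is less than $1$. So Lemma \ref{lem:steep} shows that, for large $n$ and $t_0\le t\le n$,
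\[
u_t(k)\le W(k-\mu_t)\le W(k-\tau t-a)\qquad\text{for all }k\le\tau t-y\sqrt t .
\]
For $z=k-\tau t-a$ with $k$ an integer, define
\[
\Delta_t(z)=e^{-sz}\max\{0,\ u_t(k)-W(z)\}.
\]
For large $n$ this vanishes when $z\le-L$, by the last inequality. It also vanishes when $z\ge0$, where $W=1$. For $-L<z<0$ and $t_0<t\le n$, Lemma \ref{lem:prop}, \eqref{eq:linear} and \eqref{eq:tilt} give
\[
\Delta_t(z)\le E_z[\Delta_{t-1}(Z_1)].
\]
By Lemma \ref{lem:tauber} we have $a\le a_{t_0}+C$. Since $\log W$ is Lipschitz, it follows that $u_{t_0}\le W^{a_{t_0}}_{t_0}\le CW^a_{t_0}$, and so $\Delta_{t_0}\le CL$. Hence
\[
\Delta_n(z)\le CL\,\Prob_z(T'>n-t_0),
\]
where $T'$ is the time at which $Z$ leaves $(-L,0)$.

Optional stopping for $Z_t$ shows that the walk leaves at the lower end with probability at most $(|z|+\tau)/L$. Optional stopping for $Z_t^2-\sigma^2t$ then gives $E_z[T']\le C(1+|z|)L$. By Markov's inequality,
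\[
\Delta_n(z)\le C(1+|z|)\frac{L^2}{\eta n}\le C\,\frac{y^2}{\eta}\,e^{-sz}W(z).
\]
Thus $u_n(k)\le(1+Cy^2/\eta)\,W(k-\mu_n+\delta)$ for all $k$, once $n$ is large. Let $y\to0$ and then $\delta\to0$. As $\log W$ is Lipschitz, we obtain
\begin{equation}\label{eq:upper}
u_n(k)\le(1+o(1))\,W(k-\mu_n)\qquad\text{uniformly in }k .
\end{equation}
At $k=\kappa_n$ this says that $W(\kappa_n-\mu_n)\to1$. Since $W$ is strictly increasing on $(-\infty,0]$, we conclude that $\kappa_n\ge\mu_n-o(1)$. The asymptotic formula follows from \eqref{eq:upper} and from \eqref{eq:lower} with $\delta\to0$.
\end{proof}

Every sequence $k(n)$ has a subsequence to which Theorem \ref{thm:below} or Theorem \ref{thm:front} applies. The two theorems therefore cover all $k$, and they combine into a simple statement of what the bias is worth.

\begin{corollary}\label{cor:order}
Uniformly for $n\ge1$ and $0\le k\le\kappa_n$,
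\[
v_n(k)\asymp\frac{n}{\kappa_n-k+1}\cdot\frac{2^n}{S(n,k)} .
\]
\end{corollary}

\begin{proof}
It suffices to check sequences of the two kinds. Put $d=\kappa_n-k$. Under the hypothesis of Theorem \ref{thm:below}, Lemma \ref{lem:tauber} gives $\chi(k/(n-k))\asymp(\tau n-k)/n\asymp(d+1)/n$. Under that of Theorem \ref{thm:front}, we have $u_n(k)\asymp(d+1)e^{-sd}$, while \eqref{eq:ball} gives $p^nS(n,k)\asymp ne^{-sd}$.
\end{proof}

\section{The Game with a Clairvoyant Oracle}

Call the Oracle \emph{clairvoyant} if he knows all $n$ outcomes before play begins. The other rules are unchanged.

\begin{theorem}[Play against a clairvoyant Oracle]\label{thm:clair}
Let $G=\max\{(2p)^n,\ 2^n/S(n,k)\}$. For all $n\ge1$ and $k\ge0$, the Bettor can secure an expected fortune of at least $G$ against a clairvoyant Oracle, and he can hold her to at most $CG$.
\end{theorem}

\begin{proof}
Staking everything on heads earns $(2p)^n$. Alternatively, with $n$ tosses and $k$ lies remaining, she can follow the Oracle and wager $(S(n-1,k)-S(n-1,k-1))/S(n,k)$. By induction, this fair-coin strategy ends with at least $2^n/S(n,k)$ on every play.

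For the upper bound we may take $n$ large. We have $\tau<q$, because $q^qp^p<p$. Fix $\tau'\in(\tau,q)$. If $k\le\tau n/2$ or $k\ge\tau'n$, the Oracle's ordinary strategy suffices, by Corollary \ref{cor:order} and Theorem \ref{thm:front}. So assume that $t=k/n$ lies in $[\tau/2,\tau']$, and write $S=S(n,k)$.

Code tails by $1$, and let $|x|$ be the number of ones in $x\in\{0,1\}^n$. Let $P_\theta$ be the law of $n$ independent bits with mean $\theta$, and let $\mathcal B(x)$ be the Hamming ball of radius $k$ about $x$. Suppose that $\omega$ is a measure on $\{0,1\}^n$ such that
\begin{equation}\label{eq:cover}
\omega(\mathcal B(x))\ge P_q(x)\qquad\text{for all }x .
\end{equation}
On seeing the outcomes $x$, let the Oracle announce $y\in\mathcal B(x)$ with probability $\omega(y)/\omega(\mathcal B(x))$. The pair $(x,y)$ then has probability at most $\omega(y)$. For a fixed $y$, the Bettor's final fortunes sum over all $x$ to $2^n$, since her bets would be fair for a fair coin. Her expected fortune is therefore at most $2^n$ times the total mass of $\omega$. It remains to satisfy \eqref{eq:cover} with total mass $O(p^n+1/S)$.

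We use the backward test channel of rate-distortion theory \cite{CT}. For $\theta\in[t,1-t]$ let $Q_\theta=P_{(\theta-t)/(1-2t)}$. Draw $Y$ from $Q_\theta$ and flip each bit independently with probability $t$. The result $X$ has law $P_\theta$. Let $N$ be the number of flips. Stirling's formula gives $t^k(1-t)^{n-k}\le C/(\sqrt n\,S)$, so by Bayes' rule
\begin{equation}\label{eq:bayes}
Q_\theta(\mathcal B(x))\ge c\sqrt n\,S\,P_\theta(x)\Prob(N=k\mid X=x).
\end{equation}
Given $X=x$, the variable $N$ is a sum of independent indicators. Its mean is an affine function of $|x|$, with slope in $[-1,1]$, whose value at $\theta n$ is $k$. Also, with $r=|x|/n$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
P_q(x)\le e^{-2n(r-q)^2}P_r(x).
\end{equation}
Fix $\delta>0$ with $\tau'<q-\delta$ and $q+\delta<1/2$. We cover three classes of words.

\emph{Words with $r<t$ or $r>1-t$.} Mass $p^n$ on each of the two constant words is enough.

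\emph{Words with $t\le r\le1-t$ and $|r-q|>\delta$.} Take $\theta=r$. When a sum of independent indicators has an integer mean, that mean is a mode \cite{JS}. So the conditional probability in \eqref{eq:bayes} is at least $1/(n+1)$. By \eqref{eq:pinsker}, the measure $C\sqrt n\,e^{-2\delta^2n}S^{-1}Q_r$ covers these words. Summed over $r$, the mass is $o(1/S)$.

\emph{Words with $|r-q|\le\delta$.} Choose an integer $j$ such that $\theta_j=q+j/\sqrt n$ lies between $q$ and $r$ and within $1/\sqrt n$ of $r$. Take $\theta=\theta_j$. The conditional means of the indicators are now bounded away from $0$ and $1$, and their sum is within $\sqrt n$ of $k$. By the local limit theorem, the conditional probability in \eqref{eq:bayes} is at least $c/\sqrt n$. Also $P_r(x)\le CP_{\theta_j}(x)$, so \eqref{eq:pinsker} gives $P_q(x)\le Ce^{-2j^2}P_{\theta_j}(x)$. The measure $CS^{-1}\sum_je^{-2j^2}Q_{\theta_j}$, summed over $|j|\le\delta\sqrt n$, therefore covers these words. Its mass is $O(1/S)$.

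The sum of these measures satisfies \eqref{eq:cover}.
\end{proof}

Take $k=\tau n+\frac1{2s}\log n+O(1)$. By \eqref{eq:ball}, a clairvoyant Oracle holds the Bettor to $O((2p)^n)$. By Corollary \ref{cor:order}, the ordinary Oracle must concede a fortune of order $(2p)^n\,n/\log n$.

\section{The Infinite-Duration Game}

We return to the ordinary Oracle and put a biased coin into the infinite-duration game of \cite{Pendergrass}. The allowed patterns of truths and lies are now the paths in a finite, strongly connected, aperiodic graph $\mathcal G$. Each vertex $i$ has one truth edge, to $i0$, and at most one lie edge, to $i1$. We assume that \emph{truth is safe}: every pattern allowed from $i$, or from $i1$, is also allowed from $i0$. This holds for the rule of at most $k$ lies in any $b$ consecutive tosses.

Let $\lambda$ be the maximal eigenvalue of the adjacency matrix, and let $v_t(i)$ be the value of $t$ tosses from vertex $i$. For a fair coin the fortune grows like $(2/\lambda)^t$ \cite{Pendergrass}. In this section constants may also depend on $\mathcal G$.

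\begin{theorem}[Growth of the fortune]\label{thm:graph}
If truth is safe in $\mathcal G$, then $v_t(i)\asymp\max\{2p,\,2/\lambda\}^t$ for every vertex $i$. Suppose also that some vertex $o$ allows every pattern that is allowed from any vertex. Then, starting at $o$, the advice is worthless for all $t$ if and only if $p\lambda\ge1$.
\end{theorem}

\begin{proof}
Put $u_t(i)=(2p)^t/v_t(i)$, and let terms involving a missing lie edge be zero. An Oracle with more patterns at his disposal does at least as well, so $v_t(i0)\le v_t(i1)$. Theorem \ref{thm:one} therefore gives
\[
u_t(i)=\min\{u_{t-1}(i0),\ pu_{t-1}(i0)+pu_{t-1}(i1)\}.
\]
Hence $u_t(i)\le\min\{1,\,p^tN_t(i)\}$, where $N_t(i)\asymp\lambda^t$ is the number of paths of length $t$ from $i$.

Let $\psi$ be the positive right eigenvector for $\lambda$, scaled to have maximum $1$. It is proportional to $\lim\lambda^{-t}N_t$, so $\psi(i)\le\psi(i0)$. Also $\psi(i0)+\psi(i1)=\lambda\psi(i)$. Induction on $t$ now gives $u_t(i)\ge\min\{1,p\lambda\}^t\psi(i)$. This proves the first assertion. The second follows because $\psi(o)=1$.
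\end{proof}

\begin{example}
Suppose that the Oracle may lie at most once in any $b$ consecutive tosses. Then $\lambda^b=\lambda^{b-1}+1$ \cite{Pendergrass}, and $p\lambda\ge1$ is equivalent to $p^b\ge1-p$. Under this condition the Bettor can gain nothing from the Oracle, however long the game lasts. Otherwise her fortune grows at the fair-coin rate, and the bias is worth only a bounded factor. \hfill$\blacksquare$
\end{example}

\end{document}
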